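# Sharp Growth Rates for the Integrality Gap of the Clique Pricing Problem with a Fixed Number of Toll Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Clique Pricing Problem, revenue-maximizing tolls are set on $n$ arcs shared by $m$ commodities. For fixed $n\ge 2$ and generic costs, we determine how fast the worst-case integrality gap grows with $m$ once cuts are added. With the SSP and SPUB inequalities of Heilporn, Labbé, Marcotte and Savard, the gap is $\Theta((\log^* m)^{n-1})$. Adding all other valid inequalities on two commodities does not change this order. For $n\ge3$, either family alone leaves a gap polynomial in $m$. With all valid inequalities on at most $q$ commodities, $2\le q\le n$, the gap is $\Theta((\log^*\cdots\log^* m)^{n-q+1})$, where $\log^*$ is applied $q-1$ times.

**Keywords.** Network pricing, product pricing, valid inequalities, integrality gap, iterated logarithm.

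## 1 Introduction

Toll setting has been studied as a bilevel program since the work of Labbé et al. [9]. When a highway charges one toll for each entry-exit pair, every user selects at most one toll arc. The resulting Clique Pricing Problem is equivalent to the product pricing problem of Guruswami et al. [5] and Shioda et al. [12], whose mixed integer formulations were compared by Fernandes et al. [4]. Heilporn et al. studied the single-commodity polyhedron in [7]. In [8] they introduced two families of cuts that link pairs of commodities, the Strengthened Shortest Path (SSP) and Strengthened Profit Upper Bound (SPUB) inequalities. Both families contain facets, yet they behave very differently in the experiments of [8]. On highway instances of the basic model, the SSP inequalities bring the average root gap from 12–19% down to 1.5–3.6%. The SPUB inequalities then remove at most another 0.15 percentage points.

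We ask what these cuts guarantee. On a fixed set of $n$ toll arcs, how fast can the ratio between the root bound and the optimum grow with the number $m$ of commodities? And how much could be gained by finding further cuts? Let $\lambda_j$ be the $j$-fold composition of the iterated logarithm $\log^*$. For generic instances, as defined in Section 2, we prove the following, with constants that depend on $n$.

| Inequalities added | Worst-case ratio | Range |
|---|---|---|
| SSP | $\Omega(m^{(n-1)/(n+1)})$ | $n\ge2$ |
| SPUB | $\Theta(m^{(n-2)/(n-1)})$ | $n\ge3$ |
| SSP and SPUB | $\Theta((\log^*m)^{n-1})$ | $n\ge2$ |
| all those on at most $q$ commodities | $\Theta(\lambda_{q-1}(m)^{n-q+1})$ | $2\le q\le n$ |

The last two rows are the main result. The SPUB inequalities, which seem dispensable numerically, turn a polynomial gap into a power of $\log^*m$. The two families together attain the same worst-case order as a complete description of every two-commodity polyhedron. For larger $q$, one explicit family attains the optimal order.

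The closest earlier work concerns lotteries. One of the SSP inequalities is the incentive constraint of lottery pricing, whose advantage over deterministic prices is unbounded (Briest et al. [2], Hart and Nisan [6]). The first row of the table adapts their constructions and is included for comparison. Our reduction to commodities with geometrically increasing payments also comes from that literature (see Psomas et al. [11]). We know of no published bounds of the kind given in the other three rows. For fixed $n$ the problem is polynomially solvable (see Bui et al. [3]), so our results concern the strength of the formulation and not computational hardness.

Section 2 recalls the model and defines its relaxations. Section 3 derives the inequalities on which the analysis rests. Section 4 bounds the gap from above, and Section 5 builds instances that attain the bounds. The proofs for each family taken alone are in the appendix.

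## 2 Mathematical formulation and relaxations

Let $\mathcal A$ be a set of $n\ge2$ toll arcs and $\mathcal K$ a set of commodities with demands $\eta^k>0$. Commodity $k$ incurs the cost $c^k_a+t_a$ on toll arc $a$, and $u^k$ on its toll-free path. Only the reservation prices $M^k_a=u^k-c^k_a$ matter. As in the polyhedral study of [8], they are positive and otherwise arbitrary. We regard the toll-free path as option $0$, with $M^k_0=t_0=0$.

The variable $x^k_a$ indicates that $k$ uses $a$, and $p^k_a$ is the toll it pays there. We write

$$x^k(C)=\sum_{a\in C}x^k_a,\qquad P^k=\sum_{a\in\mathcal A}p^k_a,\qquad \sigma^k=\sum_{a\in\mathcal A}M^k_ax^k_a-P^k,$$

and set $s^k=\max_aM^k_a$ and $N_a=\max_kM^k_a$. The formulation $\mathcal{CP}$ of [8] maximizes $\sum_k\eta^kP^k$, with $x$ binary, subject to the following constraints for all $k$ and $a$:

$$x^k(\mathcal A)\le1, \tag{1}$$
$$\sigma^k\ge M^k_a-t_a, \tag{2}$$
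$$0\le p^k_a\le M^k_ax^k_a, \tag{3}$$
$$0\le t_a-p^k_a\le N_a(1-x^k_a). \tag{4}$$

A feasible solution thus consists of tolls $t_a\in[0,N_a]$ and, for each $k$, an option that maximizes $M^k_a-t_a$. The optimal value is $Z_{opt}$.

For commodities $k,l$, an arc $a$ and a set $C\subseteq\mathcal A$, the SSP inequalities read

$$\sigma^l\ge\sum_{b\in C}(M^l_bx^k_b-p^k_b), \tag{5}$$
$$\sigma^l\ge M^l_a-t_a+\sum_{b\in C\setminus\{a\}}\big((M^l_b-M^l_a)x^k_b-p^k_b\big). \tag{6}$$

Given $k\ne l$, let $D_b=M^l_b-M^k_b$ and $\Delta(C)=x^l(C)-x^k(C)$. An instance is *generic* if, for every such pair, the $n$ numbers $D_b$ are distinct and nonzero. Distinctness is the hypothesis under which [8] states the SPUB inequalities. For an arc $a$ with $D_a>0$, let

$$W=\{b:D_b\ge D_a\},\qquad V=\{b:0<D_b<D_a\},\qquad D_*=\min_{b\in V}D_b,$$

with $D_*=0$ if $V$ is empty. The SPUB inequalities are, for $\theta\in\{0,1\}$,

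$$p^l_a\le M^k_ax^l_a+D_a\Delta(W)+\theta D_*\Delta(V), \tag{7}$$
$$p^l_a-p^k_a\le M^l_a\Delta(W)+\theta D_*\Delta(V). \tag{8}$$

Inequalities (5)–(8) restate (20)–(25) of the report version of [8]. By Propositions 1–3 there, they are valid for generic instances.

Let $\mathcal{LP}_{SSP}$, $\mathcal{LP}_{SPUB}$ and $\mathcal{LP}_{both}$ be the linear relaxation of $\mathcal{CP}$ strengthened by (5)–(6), (7)–(8) and (5)–(8), respectively. Let $\mathcal{LP}_q$ consist of all valid inequalities that involve only the tolls and the variables of at most $q$ commodities. For each relaxation $\mathcal{LP}_R$, with optimal value $Z_R$, define

$$\mathrm{gap}_R(n,m)=\sup Z_R/Z_{opt},$$

where the supremum ranges over generic instances with $n$ toll arcs and at most $m$ commodities. Clearly $\mathrm{gap}_2\le\mathrm{gap}_{both}$.

Finally, let $T_0=1$ and $T_{j+1}=2^{T_j}$, and let $\log^*y$ be the least $j\ge1$ with $T_j\ge y$. Set $\lambda_1=\log^*$ and $\lambda_{j+1}=\log^*\circ\lambda_j$. Throughout, implied constants depend only on $n$.

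## 3 Valid inequalities

For each commodity $l$, fix an ordering $a_1,\dots,a_n$ of the arcs by nonincreasing $M^l_a$, and let $a_{n+1}=0$. Define

$$U^l_i=\{a_1,\dots,a_i\},\qquad d^l_i=M^l_{a_i}-M^l_{a_{i+1}}.$$

Then $\sum_id^l_i=s^l$, and $\sum_aM^l_ax^k_a=\sum_id^l_i\,x^k(U^l_i)$ for every $k$.

**Proposition 1** *Let $l,k_1,\dots,k_n$ be commodities, not necessarily distinct, and let $Q=\{k_1,\dots,k_n\}$. The following inequality is valid for $\mathcal{CP}$:*

$$\sigma^l\ge\sum_{i=1}^nd^l_i\,x^{k_i}(U^l_i)-\sum_{k\in Q}P^k. \tag{9}$$

**Proof** Consider a feasible solution. If $x^{k_i}(U^l_i)=0$ for all $i$, then (9) follows from $\sigma^l\ge0$. Otherwise let $i$ be the least index such that $k_i$ uses an arc $b\in U^l_i$. The first sum is at most $d^l_i+\dots+d^l_n\le M^l_b$, and $\sigma^l\ge M^l_b-t_b=M^l_b-P^{k_i}$. □

Inequality (9) resembles the constraints that arise when a buyer may purchase several lotteries (Briest et al. [2], Assadi et al. [1]). When all the $k_i$ are equal, it reduces to (5) with $C=\mathcal A$. When $k_i=k$ for one index $i$ and all the others equal $l$, it becomes

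$$d^l_i\big(x^k(U^l_i)-x^l(U^l_i)\big)\le P^k. \tag{10}$$

The SPUB inequalities imply enough of (10) for our purposes.

**Lemma 1** *In a generic instance, every solution of $\mathcal{LP}_{SPUB}$ satisfies (10) whenever $s^k<d^l_i$.*

**Proof** For $b\in U^l_i$ we have $D_b\ge M^l_{a_i}-s^k>M^l_{a_{i+1}}$, whereas $D_b\le M^l_{a_{i+1}}$ for $b\notin U^l_i$. Hence the arc $a\in U^l_i$ that minimizes $D_a$ has $D_a>0$ and $W=U^l_i$. Inequality (8) with $\theta=0$ gives $-M^l_a\Delta(W)\le P^k$, and $M^l_a\ge d^l_i$. □

## 4 Assessing the inequalities: upper bounds

Fix a solution of the linear relaxation. Let $\varepsilon^k=P^k/s^k\in[0,1]$ and $\Gamma=16n^2$. A *chain* is a sequence of commodities, renumbered $1,2,\dots$, that share the same ordering of the arcs and satisfy

$$P^l>0,\qquad P^{l+1}\ge\Gamma P^l,\qquad s^{l+1}\ge\Gamma s^l.$$

Its *weight* is $\sum_l\varepsilon^l$. Subsequences of chains are chains. To bound a weight up to a constant, we may therefore split a chain into $O(1)$ classes and treat each separately.

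**Lemma 2** *The objective value of the solution is at most $O(Z_{opt})$ times the weight of some chain.*

**Proof** Under the tolls $t_a=\min\{\tau,N_a\}$, every commodity with $s^k\ge\tau$ has an optimal option on which it pays $\tau$. Hence the commodities with $s^k\in[2^j,2^{j+1})$ have total demand at most $2^{-j}Z_{opt}$. In each nonempty group of this kind, select a commodity $k$ with the largest $P^k$. The group contributes at most $2Z_{opt}\varepsilon^k$ to the objective.

Split the selected commodities into $O(1)$ classes, in each of which the ordering of the arcs is fixed and consecutive values of $s$ have ratio at least $4\Gamma$. Keep the class with the largest sum of the $\varepsilon^l$. Delete $l$ if $P^l=0$, or if $P^l<\Gamma P^k$ for some $k<l$. In the latter case $\varepsilon^l<\Gamma(4\Gamma)^{k-l}\varepsilon^k$. So at most a fraction $\Gamma/(4\Gamma-1)\le1/3$ of the sum is deleted, and a chain remains. □

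The iterated logarithm comes from the next lemma. A coordinate that is nearly monotone at distance $T$ has total upward variation of order $T$, up to a small error. This allows all step ratios between $T$ and $2^T$ to be handled at once.

**Lemma 3** *Let $1\le|I|\le n$ and $H\ge1$. Consider finite sequences $X^l\in[0,1]^I$ and $w^l\in(0,1]^I$, and let $\omega^l=\min_iw^l_i$. Assume that $w^l_i\le H\omega^l$ for all $i,l$ and that, for all $k<l$:*

*(a) $X^l_i-X^k_i\ge w^l_i$ for some $i\in I$;*

*(b) $X^k_i-X^l_i\le\omega^l/(4n)$ for every $i\in I$ such that $w^l_i\le2^{l-k}\omega^l$.*

*Then $\sum_l\omega^l=O((\log^*H)^{|I|-1})$.*

**Proof** The *type* of $l$ is the vector $(j_i)_{i\in I}$ defined by $T_{j_i}\le w^l_i/\omega^l<T_{j_i+1}$. Its entries are at most $\log^*H$ and one of them is zero, so there are $O((\log^*H)^{|I|-1})$ types. Conditions (a) and (b) survive when a subsequence is extracted and renumbered. It thus suffices to show that $S=\sum_l\omega^l$ is $O(1)$ when all terms have the same type.

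Extend the sequence to all integers, with $X^l_i=0$ before its first term, $X^l_i=1$ after its last, and $\omega^l=0$ at the new indices. Fix $i$ and let $T=T_{j_i}$. Since $w^l_i<2^T\omega^l$ for the original terms, the inequality in (b) holds for all integers with $l-k\ge T$. Define

$$Y_l=X^{l+T}_i-X^{l-1-T}_i+\frac{\omega^{l+T}+\omega^{l-1}}{4n}.$$

Applying that inequality to the pair $(l-1-T,\,l+T)$ gives $Y_l\ge0$. Applying it to $(l,\,l+T)$ and $(l-1-T,\,l-1)$ gives $Y_l\ge X^l_i-X^{l-1}_i$. By telescoping, $\sum_lY_l=2T+1+S/(2n)$.

If (a) holds for the pair $(l-1,l)$ in coordinate $i$, then $T\omega^l\le w^l_i\le Y_l$. These indices $l$ therefore contribute at most $3+S/(2n)$ to $S$. Summing over $i$ and adding the first term yields $S\le1+3n+S/2$. □

Along a chain, the sets $U^l_i=U_i$ do not depend on $l$. We apply Lemma 3 with

$$X^l_i=x^l(U_i),\qquad w^l_i=\frac{P^l}{2n\,d^l_i}\in(0,\infty],\qquad I^l=\{i:w^l_i\le1\}.$$

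For every $i$ we have $\varepsilon^l\le2n\,w^l_i$. The largest $d^l_i$ is at least $s^l/n$, so its index belongs to $I^l$. Moreover, if $k<l$ satisfy (10) and $w^l_i\le2^{l-k}\omega$ for some number $\omega$, then

$$X^k_i-X^l_i\le\frac{P^k}{d^l_i}\le2n\Big(\frac2\Gamma\Big)^{l-k}\omega\le\frac{\omega}{4n}. \tag{11}$$

**Proposition 2** *For $n\ge2$, $\mathrm{gap}_{both}(n,m)=O((\log^*m)^{n-1})$.*

**Proof** By Lemma 2 it suffices to bound the weight of a chain, and we may assume that $I^l=I$ is constant. Let $\omega^l=\min_iw^l_i$. The commodities with $\omega^l<1/m$ have total weight at most $2n$. Delete them, so that $w^l_i\le m\omega^l$ for $i\in I$.

Let $k<l$. Inequality (5) with $C=\mathcal A$ gives

$$\sum_id^l_i(X^l_i-X^k_i)\ge P^l-P^k\ge P^l/2.$$

Hence $X^l_i-X^k_i\ge w^l_i$ for some $i$, which necessarily lies in $I$. This is (a).

If $w^l_i\le2^{l-k}\omega^l$, then $d^l_i\ge2^{k-l}s^l/n>s^k$. So (b) follows from Lemma 1 and (11). Lemma 3 with $H=m$ completes the proof. □

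For larger $q$ we apply Lemma 3 repeatedly, along overlapping sets of coordinates. These sets are obtained as in Pluhár's analysis of greedy hypergraph colouring [10].

**Proposition 3** *For $2\le q\le n$, $\mathrm{gap}_q(n,m)=O(\lambda_{q-1}(m)^{n-q+1})$. The bound already holds, without genericity, for the linear relaxation strengthened by the inequalities (9) with $|Q\cup\{l\}|\le q$.*

**Proof** Consider a chain. Since (10) now always holds, (11) gives condition (b) on every set of coordinates. Say that $E\subseteq I^l$ *separates* $l$ if, for every $k<l$, some $i\in E$ has $X^l_i-X^k_i\ge w^l_i$. This property passes to subchains. For each $i$, Lemma 3 with $I=\{i\}$ shows that the commodities separated by $\{i\}$ have weight $O(1)$. We may thus restrict attention to those $l$ that no singleton separates.

We claim that $I^l$ is not a union of $q-1$ or fewer sets that fail to separate $l$. Otherwise, choose for each set an earlier commodity that witnesses the failure, and use any of these witnesses for $i\notin I^l$. This gives $k_1,\dots,k_n<l$, with at most $q-1$ distinct values, such that $X^l_i-X^{k_i}_i<w^l_i$ for all $i$. Then

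$$\sum_id^l_i(X^l_i-X^{k_i}_i)<P^l/2\le P^l-\sum_{k<l}P^k,$$

which contradicts (9).

List $I^l$ by nondecreasing $w^l_i$. Starting from the left, cut the list into blocks, each as long as possible without separating $l$. By the claim there are at least $q$ blocks. Let $i_j$ be the first element of block $j$ and, for $j<q$, let $E_j$ consist of block $j$ and $i_{j+1}$. Then $E_j$ separates $l$. On $E_j$, the vector $w^l$ is smallest at $i_j$ and largest at $i_{j+1}$. Also $|E_1|\le n-q+2$, because $E_1$ omits $i_3,\dots,i_q$.

Pass to a subchain on which $i_1,\dots,i_q$ and $E_1,\dots,E_{q-1}$ are constant, and write $\omega^l_j=w^l_{i_j}$. We must bound $\sum_l\omega^l_1$. Set

$$H_q=m,\qquad H_j=(\log^*H_{j+1})^n\quad(2\le j<q).$$

We show, for $j=q,\dots,2$, that $\omega^l_j\le H_j\omega^l_1$ holds after deleting commodities that contribute $O(1)$ to this sum.

For $j=q$, delete those with $\omega^l_1<1/m$. Suppose that the statement holds for $j+1$. Then $\omega^l_{j+1}\le H_{j+1}\omega^l_j$, and Lemma 3 on $E_j$ gives $\sum_l\omega^l_j=O(H_j)$. The commodities with $\omega^l_1<\omega^l_j/H_j$ therefore contribute $O(1)$, as required.

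A last application of Lemma 3, on $E_1$, gives $\sum_l\omega^l_1=O((\log^*H_2)^{n-q+1})$. Replacing a number by a fixed polynomial in it raises $\log^*$ by $O(1)$. Hence $\log^*H_j\le\lambda_{q-j+1}(m)+O(1)$ by downward induction, and the case $j=2$ concludes the proof. □

In both propositions, $m$ serves only as a bound on the length of a chain. It may therefore be replaced by the spread $\max_ks^k/\min_ks^k$ of the reservation prices.

## 5 Instances that attain the bounds

### 5.1 Instance generation

Each instance has *ordinary* commodities, whose reservation prices are at most some number $N$, and one *auxiliary* commodity $*$. Let $\mathcal A=\{1,\dots,n\}$, and call arc $n$ the *hub*. We set $M^*_n=5N$ and choose $M^*_a\in(2N,3N)$ for $a\ne n$. All tolls in $[0,2N]$ are then admissible, and under such tolls the hub is optimal for $*$.

Demands are $\eta^k=1/s^k$, so the objective is $\sum_k\varepsilon^k$. Each interval $[2^j,2^{j+1})$ will contain at most one $s^k$. An arc with toll $\tau$ then earns at most $\tau\sum_{s^k\ge\tau}1/s^k\le3$, whence

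$$Z_{opt}\le3n. \tag{12}$$

In a *hub instance*, an ordinary commodity is given by positive numbers $v^k_0,\dots,v^k_{n-1}$, of which $v^k_0$ is strictly the largest. Its reservation prices are $M^k_n=v^k_0$ and $M^k_i=v^k_0-v^k_i$. Thus $v^k_i$ is the advantage of the hub over option $i$.

For $0\le i<n$ and $0\le\tau\le N$, the *scenario* $(i,\tau)$ is the following feasible solution. The hub has toll $\tau$, option $i$ is free, and all other arcs have toll $N$. An ordinary commodity $k$ uses the hub if $\tau<v^k_i$, and option $i$ otherwise. The auxiliary commodity uses the hub.

Let $\mathcal L$ be a list of $L$ scenarios, with average toll vector $\bar t$. Its *idle solution* has tolls $2N-\bar t_a\in[N,2N]$, with $*$ on the hub and all ordinary commodities on their toll-free paths. Let $\xi(\mathcal L)$ be the convex combination that gives coefficient $1/(2L)$ to each scenario and $1/2$ to the idle solution. Whatever the list, $\xi(\mathcal L)$ satisfies

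$$t_a=N\ \text{ for all }a,\qquad x^*_n=1,\qquad p^*_n=N. \tag{13}$$

**Lemma 4** *Let the ordinary commodities of a hub instance be labelled by distinct integers, and let $G>0$. Assume that, for every set $Q$ of at most $q$ ordinary commodities and every $l\in Q$, the hub tolls of some scenarios of $\mathcal L$ can be raised, within $[0,N]$, so that:*

*(i) no member of $Q$ changes its option;*

*(ii) in each modified scenario, $l$ uses the hub and no member $k<l$ of $Q$ does;*

*(iii) the increases add up to some $\gamma_l\ge G2^{l-1}$.*

*Then adding $G2^{l-1}/(2qL)$ to the coordinate $p^l_n$ of $\xi(\mathcal L)$, for every ordinary $l$, gives a solution of $\mathcal{LP}_q$.*

**Proof** Fix $Q$, and let $\mathcal L_l$ be the list modified for $l\in Q$. Consider only the tolls and the variables of $Q\cup\{*\}$. By (i) and (13), $\xi(\mathcal L_l)$ differs from $\xi(\mathcal L)$ only in the coordinates $p^k_n$ with $k\in Q$. Write these differences as $\kappa_{lk}\gamma_l/(2L)$, where $\kappa_{lk}\in[0,1]$. By (ii), $\kappa_{ll}=1$ and $\kappa_{lk}=0$ for $k<l$.

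Solve the triangular system

$$\sum_{l\in Q}\alpha_l\kappa_{lk}=G2^{k-1}/q\qquad(k\in Q).$$

Since $\sum_{l<k}2^{l-1}\le2^{k-1}$, induction on $k$ gives $0\le\alpha_k\le G2^{k-1}/q$. Give $\xi(\mathcal L_l)$ the coefficient $\alpha_l/\gamma_l\le1/q$, and give $\xi(\mathcal L)$ the remainder. This convex combination of feasible solutions agrees with the proposed point on the tolls and on $Q\cup\{*\}$. The point therefore satisfies every valid inequality in those variables. □

### 5.2 The lower bound for $q$ commodities

We now arrange that any $q$ commodities can account for their inflated payments, each group through its own choice of scenarios.

**Proposition 4** *For $2\le q\le n$, $\mathrm{gap}_q(n,m)=\Omega(\lambda_{q-1}(m)^{n-q+1})$.*

**Proof** *The instance.* Let $e=n-q+1$, let $J\ge2$ be an integer, and set $G=J^e$. Let $\varphi(y)=8^y$, with iterates $\varphi^{(j)}$, and define

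$$\Lambda_0=G,\qquad\Lambda_{j+1}=\varphi^{(q)}(\Lambda_j),$$
$$B_{e+1}=G\Lambda_J,\qquad B_{i+1}=2B_i\Lambda_{B_i}\quad(e<i<n).$$

Write $B=B_n$ and $N=2^B$. The ordinary commodities are the integers $l\in[0,B)$ such that $G$ does not divide $l$, and $\lfloor l/B_i\rfloor$ is even for each of the $q-2$ indices $e<i<n$. Their number is $B(1-1/G)2^{2-q}\ge2^{1-q}B$.

For $1\le i\le e$, let $h_i(l)$ be $J-1$ minus the $i$th least significant digit of $l$ in base $J$. For $e<i<n$, let $h_i(l)=B_i-1-(l\bmod B_i)$. Set

$$z^l_0=l,\qquad z^l_i=l-\Lambda_{h_i(l)}\quad(1\le i<n).$$

Choose $v^l_i$ in the open interval $(2^{z^l_i},2^{z^l_i+1})$. Genericity excludes only finitely many hyperplanes, so these numbers and the $M^*_a$ can be chosen to give a generic hub instance. For integer $z$, commodity $l$ uses the hub in scenario $(i,2^z)$ if and only if $z\le z^l_i$.

The list $\mathcal L$ contains $G$ copies of $(0,2^z)$ for each multiple $z$ of $G$ in $[0,B)$. It also contains one copy of $(i,2^z)$ for each $1\le i<n$ and each integer $z\in[-B,B)$. Its length is $L=(2n-1)B$.

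*Blocking.* Let $k<l$ be ordinary commodities. Say that $k$ *blocks $l$ at $0$* if $\lfloor k/G\rfloor=\lfloor l/G\rfloor$. Say that $k$ *blocks $l$ at $i\ge1$* if $z^k_i>l-\Lambda_{h_i(l)+1}$. The latter condition implies

$$h_i(k)\le h_i(l)\qquad\text{and}\qquad l-k<\Lambda_{h_i(l)+1}. \tag{14}$$

We claim that at least $q$ commodities are needed to block $l$ at all the indices $0,\dots,n-1$.

First, no $k$ blocks $l$ at all of $0,\dots,e$. Otherwise $\lfloor k/G\rfloor=\lfloor l/G\rfloor$ and, by (14), each of the last $e$ digits of $k$ is at least that of $l$. This contradicts $k<l$.

Second, no $k$ blocks $l$ at two indices $i'<i$ with $i>e$. Indeed, blocking at $i'$ gives $l-k<\Lambda_J$ if $i'\le e$, and $l-k<\Lambda_{B_{i'}}$ if $i'>e$. In both cases $l-k<B_i$. The even numbers $\lfloor k/B_i\rfloor$ and $\lfloor l/B_i\rfloor$ must then coincide, so $h_i(k)>h_i(l)$, contrary to (14).

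Each of the $q-2$ indices above $e$ thus needs a commodity of its own, and the indices $0,\dots,e$ need two more. This proves the claim.

*Raising the tolls.* Let $|Q|\le q$ and $l\in Q$. By the claim, there is an index $i$ at which no earlier member of $Q$ blocks $l$.

If $i=0$, let $z=G\lfloor l/G\rfloor<l$, and raise the toll in the $G$ copies of $(0,2^z)$ to $2^l$. Earlier members of $Q$ are smaller than $z$ and avoid the hub in these scenarios. The other members use it both before and after the change. The total increase is $G(2^l-2^z)\ge G2^{l-1}$.

If $i\ge1$, let $\mu_j=\varphi^{(j)}(\Lambda_{h_i(l)})$ for $0\le j\le q$, so that $G\le\mu_j\le B$. The $q$ open intervals $(l-\mu_{j+1},\,l-\mu_j)$ are disjoint, and none contains $z^l_i=l-\mu_0$. So one of them, say the one with index $j$, contains no $z^k_i$ with $k\in Q$. For each integer $z$ in it, raise the toll of $(i,2^z)$ to $2^{l-\mu_j}$. No member of $Q$ changes its option, and $l$ uses the hub. Earlier members do not, because they have $z^k_i\le l-\mu_q$. The total increase is at least

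$$(8^{\mu_j}-\mu_j-1)\,2^{l-\mu_j-1}\ge\mu_j2^{l-1}\ge G2^{l-1}.$$

Lemma 4 therefore applies. Since $s^l<2^{l+1}$, the resulting point has $\varepsilon^l\ge G/(8qL)$ for every ordinary $l$. Its objective value is $\Omega(G)$, and (12) gives $Z_q/Z_{opt}=\Omega(J^e)$.

*Size.* The instance has at most $B$ commodities, including $*$. We have $\log^*(8^y)\le\log^*y+3$ and $\log^*(yy')\le\log^*\max\{y,y'\}+1$. Hence $\log^*\Lambda_j\le\log^*G+3qj$, so that

$$\log^*B_{e+1}=O(J),\qquad\log^*B_{i+1}=O(B_i)\quad(e<i<n).$$

Multiplying the argument of $\lambda_j$ by a constant changes its value by $O(1)$. It follows that $\lambda_{q-1}(B)\le cJ$ for a constant $c$. Given $m$, take the largest $J$ with $cJ<\lambda_{q-1}(m)$. Then $B<m$, and the bound follows. If no $J\ge2$ qualifies, $\lambda_{q-1}(m)$ is bounded and the statement is trivial. □

Combining Propositions 2–4 with $\mathrm{gap}_2\le\mathrm{gap}_{both}$ gives the main result.

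**Proposition 5** *For fixed $n\ge2$ and $2\le q\le n$, the worst-case gaps over generic instances satisfy*

$$\mathrm{gap}_{both}(n,m)=\Theta\big((\log^*m)^{n-1}\big),\qquad\mathrm{gap}_q(n,m)=\Theta\big(\lambda_{q-1}(m)^{n-q+1}\big).$$

### 5.3 One family at a time

In the proof of Proposition 2, the SSP inequalities supply condition (a) and the SPUB inequalities supply condition (b). The next result, proved in the appendix, shows what is lost when one family is omitted.

**Proposition 6** *Over generic instances:*

*(i) for fixed $n\ge2$, $\mathrm{gap}_{SSP}(n,m)=\Omega(m^{(n-1)/(n+1)})$;*

*(ii) for fixed $n\ge3$, $\mathrm{gap}_{SPUB}(n,m)=\Theta(m^{(n-2)/(n-1)})$.*

## 6 Conclusion

For a fixed number of toll arcs and generic costs, the two families of [8] together achieve the best worst-case order available to two-commodity cuts. To improve that order one must link more commodities. Each additional commodity, up to $n$, composes the bound with one more $\log^*$ and lowers its exponent by one, and inequalities (9) suffice to obtain this gain.

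These results are asymptotic. The constants in our proofs grow quickly with $n$, and the extremal instances are very large, so the bounds do not predict the gaps observed in practice. It remains to determine the dependence on $n$, to decide whether the lower bounds persist under the additive costs of a physical highway, and to test (9) within branch-and-cut.

## Appendix. Proof of Proposition 6

**Part (i).** We place flows on concentric spheres, following the ideas of [2, 6]. For small $\beta>0$, take a set $\mathcal Y$ of $\Theta(\beta^{1-n})$ unit vectors of $\mathbb R^n$ at mutual distance at least $\beta$. Choose them so that the coordinates of each vector are distinct and at least $1/(2\sqrt n)$. Distinct members satisfy $y\cdot y'\le1-\beta^2/2$. For $1\le j\le J=\lfloor\beta^{-2}\rfloor$, let

$$\rho_j=\frac{(1-\beta^2/2)^{J-j}}{2\sqrt n}\ge\frac1{4\sqrt n}.$$

The ordinary commodities are the pairs $l=(j,y)$, numbered by nondecreasing $j$. Set

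$$M^l=F_l\,y,\qquad x^l=\rho_j\,y,\qquad p^l=\tau_l\,x^l,\qquad\tau_l=\frac{F_l\beta^2}{2\sqrt n}.$$

Let the scalars $F_l$ grow fast enough that $\tau_l\ge2s^k$ for $k<l$ and that the genericity conditions hold. Add a generic auxiliary commodity and the demands of Section 5.1, and impose (13).

Since $x^l(\mathcal A)\le1/2$ and $\tau_l\le M^l_a\le N$, constraints (1)–(4) hold. For an ordinary $l$, we have $\sigma^l\ge F_l\rho_j(1-\beta^2/2)\ge M^l\cdot x^k$ for all $k<l$, which gives (5). For $k>l$ or $k=*$, every term on the right of (5) is nonpositive. For $k=l$, (5) follows from (3). As $t_a\ge M^l_a$, inequality (6) follows from (5). For $l=*$, the right-hand sides of (5) and (6) are at most $4N=\sigma^*$.

There are $\Theta(\beta^{-n-1})$ ordinary commodities, each with $\varepsilon^l\ge\beta^2/(8n)$. By (12) the ratio is $\Omega(\beta^{1-n})$, which proves (i). □

**Part (ii), lower bound.** Fix $J\ge2$ and let $F$ be sufficiently large. Consider a hub instance with ordinary commodities $l=1,\dots,J^{n-1}-1$ and $N=F^{J^{n-1}}$. Let $g_0(l),\dots,g_{n-2}(l)$ be the digits of $l$ in base $J$, with $g_0$ the most significant. Set $v^l_0=F^l$, and choose generically

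$$v^l_i\in(g_i(l),\,g_i(l)+1)\quad(1\le i\le n-2),\qquad M^l_{n-1}\in(l,\,l+1).$$

For $g=1,\dots,J-1$, the list $\mathcal L$ contains $(0,2F^{gJ^{n-2}-1})$ and the scenarios $(i,g)$ with $1\le i\le n-2$. Thus $L=(n-1)(J-1)$, and $l$ uses the hub in exactly $g_i(l)$ scenarios with first component $i$.

Add $F^l/(4L)$ to the coordinate $p^l_n$ of $\xi(\mathcal L)$ for each ordinary $l$. For large $F$,

$$p^l_n\le2F^{l-1}+J+\frac{F^l}{4L}\le\frac{F^l-F^{l-1}}{2L}-J^{n-1}. \tag{15}$$

As $x^l_n\ge1/(2L)$, constraints (1)–(4) still hold. The point $\xi(\mathcal L)$ satisfies (7) and (8), so we need only check them for $a=n$ and ordinary $k<l$. In that case $W$ consists of the hub and the arcs $i\le n-2$ with $v^l_i\le v^k_i$. Hence

$$2L\,\Delta(W)=\sum_{i\in\{0,\dots,n-2\}\setminus W}\big(g_i(l)-g_i(k)\big)\ge1,$$

because all terms are nonnegative and the most significant digit at which $k$ and $l$ differ is included. Also $n-1\in V$, so $D_*\le D_{n-1}\le J^{n-1}$. The right-hand sides of (7) and (8) are therefore at least that of (15).

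The point is thus feasible for $\mathcal{LP}_{SPUB}$. Its value is $\Omega(J^{n-2})$ and there are $J^{n-1}$ commodities, so (12) gives the bound. □

**Part (ii), upper bound.** Let $\varepsilon\le1$ be a power of two. We show that a chain has $O(\varepsilon^{1-n})$ members with $\varepsilon\le\varepsilon^l<2\varepsilon$. For $n\ge3$, its weight is then at most

$$\sum_\varepsilon2\varepsilon\min\{m,O(\varepsilon^{1-n})\}=O(m^{(n-2)/(n-1)}),$$

and Lemma 2 applies.

Restrict the chain to these members, and number the arcs so that $U_r=\{1,\dots,r\}$. We may assume that the arc $a$ maximizing $p^l_a$ and the index $i$ maximizing $d^l_i$ do not depend on $l$. For $k<l$ we have $s^k<d^l_i$ and $p^l_a-p^k_a\ge\varepsilon s^l/(2n)$.

Suppose first that $a\le i<n$. As in Lemma 1, $D_a>0$ and $W\subseteq U_i$. By (8), $\Delta(W)\ge\varepsilon/(2n)$. The vectors $(x^l_1,\dots,x^l_i)$ are thus at mutual distance $\Omega(\varepsilon)$, and there are $O(\varepsilon^{1-n})$ of them.

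Otherwise $a>i$ or $i=n$. Let $j$ maximize $d^l_j$ over $j\ge a$ in the first case, and over $j<n$ in the second. Then $j\ne i$, and we may assume that $j$ is constant. Classify $l$ by the least power of two $\delta\ge\max\{d^l_j/s^l,\ \varepsilon/n^2\}$. Split each class into $O(\log(2/\delta))$ subchains on which $s^k<\delta s^l/2$ for $k<l$. We claim that, on such a subchain,

$$\frac\varepsilon{2n}\le n\delta\,\|x^l-x^k\|_1+|X^l_i-X^k_i|\qquad(k<l). \tag{16}$$

If $a>i$, then $\varepsilon s^l/n\le p^l_a\le M^l_a\le nd^l_j\le n\delta s^l$. In particular $d^l_j/s^l\ge\varepsilon/n^2$, so $M^l_a\ge d^l_j>\delta s^l/2>s^k$. Hence $D_a>0$, and (8) with $\theta=0$ gives (16).

If $i=n$, all the $D_b$ are positive and $V=\mathcal A\setminus W$. When $V$ is empty, (8) gives (16) directly. Otherwise, for $\theta=1$, the right-hand side of (8) equals $(M^l_a-D_*)\Delta(W)+D_*\Delta(\mathcal A)$. Here $D_*\le s^l$ and $0\le M^l_a-D_*\le s^l-M^l_n+s^k\le n\delta s^l$, so (16) holds again.

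Cover $[0,1]^n$ by a grid of mesh $c\varepsilon$ in coordinate $i$ and $c\varepsilon/\delta$ in the others, where $c$ is a small constant. By (16), each cell contains at most one point $X^l$ of the subchain. If $\delta<2\varepsilon/n^2$, the grid has $O(1/\varepsilon)$ cells in all.

If instead $\delta\ge2\varepsilon/n^2$, then $d^l_j>\delta s^l/2>s^k$. Lemma 1 gives $X^k_r-X^l_r\le P^k/d^l_r<2\varepsilon$ for $r\in\{i,j\}$ and $k<l$. Two points whose sums $X_i+X_j$ differ by at most $\varepsilon$ then differ by at most $3\varepsilon$ in each of these two coordinates. So the projections on these coordinates meet $O(1/\varepsilon)$ cells.

In both cases the subchain has $O(\varepsilon^{-1}(\delta/\varepsilon)^{n-2})$ members. For $n\ge3$, the sum of $\delta^{n-2}\log(2/\delta)$ over the powers of two $\delta\le1$ converges, so the total is $O(\varepsilon^{1-n})$. □
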